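# Exact Convergence Rates for Monotone Accelerated Coordinate Descent on the Forward–Backward Envelope

Claude

*Autonomous unpublished manuscript*

**Abstract**

The forward–backward envelope turns the minimization of a convex quadratic plus a nonsmooth, non-separable convex function into a smooth problem. Aberdam and Beck minimize it by a monotone accelerated coordinate method. In dimension $n$, they bound the error in the original objective by $O((n/k)^{1.5})$ at the best of the first $k$ iterates. Since the envelope decreases monotonically at the rate $O((n/k)^2)$, one might expect a better exponent, or at least the same bound for the last iterate. We show that both expectations are false. In dimension polynomial in $T$, we determine, up to an absolute constant, all the error curves that can be forced on the method during epochs $T,\dots,2T-1$. They are the nonnegative vectors of Euclidean norm at most $1/T$. In particular, the worst-case error of the last iterate is of order $n/k$. A second construction shows that $(n/k)^{1.5}$ is the exact rate of the best iterate, for all $k\ge n$ and in every dimension above an absolute constant.

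**Keywords** Coordinate gradient descent · Forward–backward envelope · Monotone accelerated methods · Lower bounds

**Mathematics Subject Classification** 90C25 · 65K05

## 1 Introduction

Coordinate descent-type methods can stall when the nonsmooth part of the objective couples the variables. For the sum $F=f+g$ of a convex quadratic and a convex function with a cheap proximal mapping, Aberdam and Beck [1] avoid this difficulty by minimizing the *forward–backward envelope* $H$ [5,12]. This is a smooth convex function with the same minimizers and optimal value as $F$. Their method, MACGD-FB, computes an accelerated coordinate step and a plain one, and keeps the better of the two. The values $H(x^k)$ are therefore nonincreasing, and they converge in expectation at the rate $O((n/k)^2)$.

The guarantee for $F$ itself [1, Theorem 4.3] is weaker in two ways: its exponent is $1.5$, and it concerns only the best of the first $k$ iterates. Both losses look like artifacts of the proof. In this paper we ask *which sequences of errors the method can actually be forced to produce*.

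**Main contributions** We call $n$ consecutive iterations an epoch, and normalize the problem parameters to one.

- We show that prescribed errors $\varepsilon_T,\dots,\varepsilon_{2T-1}$ can be forced in epochs $T,\dots,2T-1$ if and only if $\sum_j\varepsilon_j^2\le T^{-2}$, up to an absolute constant (Theorem 4.1). The errors need not be monotone or regular, and a dimension polynomial in $T$ suffices.
- It follows that in this regime the last iterate has worst-case error $\Theta(n/k)$. Thus, although the method is monotone, the minimum over the iterates cannot be removed from the bound of [1].
- We prove that the best iterate has worst-case error $\Theta((n/k)^{1.5})$ for all $k\ge n\ge n_0$, where $n_0$ is an absolute constant (Theorem 5.1). The bound of [1] is therefore sharp in both $n$ and $k$.

The same statements hold for the gradient norms $\|\nabla H(x^k)\|$.

**Related Work** Chorobura and Necoara [3] obtained the rate $O(1/k^2)$ for accelerated coordinate descent on the envelope by evaluating $F$ after an additional proximal gradient step. Our results show that this step cannot be omitted. The exponent is $2$ with it, $1.5$ for the best iterate, and $1$ for the last iterate. We know of no earlier analysis of the sharpness of [1].

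The exponent $1.5$ comes from gradient norm estimates of the kind introduced by Nesterov [10]. For the deterministic fast gradient method, an $O(k^{-1.5})$ bound on the smallest gradient norm was conjectured in [13] and proved in [8]. Du [4] recently found the exact worst case over the queried points, in a dimension that grows with $k$. Last-iterate limits on the gradient norm for anytime methods are studied in [14]. These works concern full gradients. Here the examples must also withstand random coordinate steps and an adaptive safeguard, and they must make $F$ large, which a large gradient does not imply.

Several ideas are borrowed. We prescribe a trajectory and then interpolate a convex function, as in [13]. Our continuous model is of the high-resolution type studied in [11]. The planar orbit of Sect. 5 is related to the spiral with which Bao, Chen, Li and Sun [2] prevent gradient restarts. The form of our question follows the work of Greenbaum, Pták and Strakoš on GMRES [6].

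## 2 Problem Formulation

We consider the model

$$\text{(P)}\qquad F_{\rm opt}=\min_{x\in\mathbb R^n}\{F(x)\equiv f(x)+g(x)\},$$

where $f(x)=\frac12x^TMx+b^Tx$ with $M\succeq0$, and $g$ is proper, closed and convex. For $0<\mu<1/\lambda_{\max}(M)$, the forward–backward envelope

$$H(x)=\min_u\Big\{f(x)+\langle\nabla f(x),u-x\rangle+\tfrac1{2\mu}\|u-x\|^2+g(u)\Big\}$$

is convex and $\frac1\mu$-smooth, and has the same minimizers and minimal value as $F$ [1, Theorem 3.1]. Let $L_1,\dots,L_n$ be coordinate Lipschitz constants of $\nabla H$.

**MACGD-FB** [1, Algorithm 2]

**Initialization:** $z^0=x^0$ and $\theta_0=1$.

**General Step:** For $k=0,1,\dots$:

1. Draw $i=i_k$ uniformly from $\{1,\dots,n\}$, and set $y^k=(1-\theta_k)x^k+\theta_kz^k$.
2. Compute $s_k=\nabla_iH(y^k)$ and $r_k=\nabla_iH(x^k)$.
3. Set $\tilde x^{k+1}=y^k-\frac{s_k}{L_i}e_i$, $\;w^{k+1}=x^k-\frac{r_k}{L_i}e_i$ and $z^{k+1}=z^k-\frac{s_k}{n\theta_kL_i}e_i$.
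4. Let $x^{k+1}$ be whichever of $\tilde x^{k+1}$ and $w^{k+1}$ has the smaller value of $H$ (say $\tilde x^{k+1}$ in a tie).
5. Define $\theta_{k+1}>0$ by $(1-\theta_{k+1})/\theta_{k+1}^2=1/\theta_k^2$.

Step $k$ is *accepted*, and we write $\alpha_k=1$, if $\tilde x^{k+1}$ is chosen. Otherwise $\alpha_k=0$. Our lower bounds hold already for the following problems.

**Definition 2.1** An instance is *normalized* if $f=0$, $\mu=1$ and $L_1=\dots=L_n=1$, the function $g:\mathbb R^n\to\mathbb R$ is convex and $1$-Lipschitz, and $\{x:H(x)\le H(x^0)\}$ has diameter at most $1$.

Replacing $g$ by $\frac{R^2}{\mu}g(\cdot/R)$ gives any smoothing parameter $\mu$ and any diameter bound $R$, and multiplies the errors by $R^2/\mu$. The choice $f=0$ is only a convenience (Remark 5.1).

### 2.1 Notations

The error is $\mathcal E(x)=F(x)-F_{\rm opt}$. Epoch $j$ consists of the iterations $jn\le k<(j+1)n$. Norms are Euclidean, and $d_S$ is the distance to a set $S$. We write $M_\phi$ for the Moreau envelope of $\phi$ with parameter $1$, so that $\nabla M_\phi=I-\operatorname{prox}_\phi$ [9]. When $f=0$ and $\mu=1$, we have $H=M_g$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

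The recursion for $\theta_k$ gives

$$\frac{k+2}2\le\frac1{\theta_k}\le k+1,\qquad \frac1{\theta_k}=\frac k2+O(\log(k+2)).\tag{2.1}$$

We set $a_k=1/(n^2\theta_k)$, $A_0=0$ and $A_{k+1}=A_k+a_k$. Then $A_{k+1}=1/(n\theta_k)^2$ and $A_k=(1-\theta_k)A_{k+1}$.

## 3 Upper Bounds and Normalization

On a normalized instance, Theorem 4.2, inequality (4.8) and Theorem 4.3 of [1] read

$$\mathbb E H(x^k)-F_{\rm opt}\le\frac{2n^2}{(k+1)^2},\qquad H(x^k)-\mathbb E_{i_k}H(x^{k+1})\ge\frac{\|\nabla H(x^k)\|^2}{2n},\tag{3.1}$$

$$\min_{1\le k\le K}\mathbb E\,\mathcal E(x^k)\le8\sqrt2\Big(\frac n{K-2}\Big)^{1.5}\qquad(K\ge3).\tag{3.2}$$

The following bounds are implicit in the same analysis.

**Theorem 3.1** *On a normalized instance, $\mathcal E(x^k)\le2\|\nabla H(x^k)\|$ for all $k$, and for every $p\ge1$,*

$$\mathbb E\,\mathcal E(x^p)\le\frac{4n}{p+1},\qquad\sum_{k\ge p}\mathbb E\big[\mathcal E(x^k)^2\big]\le\frac{16n^3}{(p+1)^2}.$$

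*Proof* Since $g$ is $1$-Lipschitz,

$$g(x)\le g(\operatorname{prox}_g(x))+\|\nabla H(x)\|\le H(x)+\|\nabla H(x)\|.$$

Convexity and the diameter bound give $H(x^k)-F_{\rm opt}\le\|\nabla H(x^k)\|$, which proves the first claim. The other two follow from (3.1), by using $\|\nabla H\|^2\le2(H-F_{\rm opt})$ and by telescoping, respectively. □

**Remark 3.1** These orders in $n$ and $p$ hold for every problem covered by [1, Theorem 4.3]. Its proof bounds the error at the projection of $x^k$ onto $\operatorname{dom}g$ by a problem-dependent multiple of $\|\nabla H(x^k)\|$.

Our constructions first produce functions with unbounded level sets. We call $(g,x^0)$ *admissible* if

- $g$ is convex and $3$-Lipschitz;
- $g$ has a minimizer $x^*$ with $\|x^0-x^*\|\le1$;
- $\nabla M_g$ has coordinate Lipschitz constants at most $\frac12$.

The method is still run with $f=0$, $\mu=1$ and $L_i=1$. The next two lemmas are proved in Appendix A.

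**Lemma 3.1** *Let $(g,x^0)$ be admissible, and let $N_k=\|\nabla H(x^k)\|+\|\nabla H(y^k)\|$.*

(i) *The sequence $\Phi_k=A_k(H(x^k)-F_{\rm opt})+\frac12\|z^k-x^*\|^2$ is a nonnegative supermartingale with $\Phi_0\le\frac12$, and $\sum_kA_{k+1}\mathbb E\|\nabla H(y^k)\|^2\le2n$.*

(ii) *We have $\frac1n\sum_k\mathbb EN_k^2\le C$, and for every integer $p\ge1$,*

$$\frac1n\sum_{k\ge pn}\mathbb EN_k\le\frac C{\sqrt p},\qquad\frac1n\sum_{k<pn}\mathbb EN_k\le Cp\sqrt{H(x^0)-F_{\rm opt}}+C\sqrt{p/n}.$$

**Lemma 3.2** *For every admissible pair there is a normalized instance in the same dimension with the following property. If the two runs use the same indices, then with probability at least $0.99$, the errors of the normalized run equal $c$ times those of the admissible run for all $k$. Moreover, $L_i=1$ are the smallest coordinate Lipschitz constants of the normalized instance.*

## 4 Error Curves and the Last Iterate

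For large $n$, with time $t=k/n$, the method will follow a solution of

$$\dot x=v-\gamma,\qquad\dot z=-\frac t2\gamma,\qquad x(0)=z(0)=0,\qquad v=\begin{cases}0,&t<4,\\ \frac2t(z-x),&t\ge4,\end{cases}\tag{4.1}$$

where $\gamma(t)$ is the gradient of the envelope at $x(t)$. The two cases correspond to rejected and accepted steps.

A non-monotone method can be given a large gradient by running it into a wall, but the safeguard rejects such a step. We instead steer the path almost along a level set, through tighter and tighter turns. The gradient is then essentially the centripetal force, and it can grow while the envelope decreases.

### 4.1 A Descending Path with a Sharp Turn

**Lemma 4.1** *There are absolute constants $B$ and $T_0$ with the following property. Let $T\ge T_0$ and $j\in[T,2T)$ be integers, and let $\omega(t)=1/(B+|t-j|)$. Then there are a convex $1$-Lipschitz function $G$, in dimension at most $4\log^2T+2$, and a solution of (4.1) on $[0,2T]$ such that:*

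(i) *$\|v\|,\|\gamma\|\le1$ and $\langle\gamma,v\rangle\le0$. The curve $\gamma$ is $1$-Lipschitz, and is a constant of norm $1/T$ on $[0,T/2]$.*

(ii) *If $\|u-x(t)\|\le1$, then $\|\nabla M_G(u)-\gamma(t)\|\le C\omega(t)^2\|u-x(t)\|$. The left-hand side is zero if, in addition, $t\le5$.*

(iii) *Let $\xi=x-\gamma$. For $t\in[j,j+1]$, the distance from $x(t)$ to $\operatorname{conv}\xi([0,2T])$ is at least $c$.*

*Proof* In this proof, $c$ and $C$ do not depend on $B$. We take $B$ large, and then $T_0$ large in terms of $B$.

*Step 1: the path.* Let $m=\lceil4\log^2T\rceil$, and define $U:\mathbb R\to\mathbb R^{m+1}$ by

$$U_l(\psi)=\binom ml^{1/2}\cos^{m-l}\!\Big(\frac\psi{\sqrt m}\Big)\sin^l\!\Big(\frac\psi{\sqrt m}\Big),\qquad l=0,\dots,m.$$

Then $\langle U(\psi),U(\psi')\rangle=\rho(\psi-\psi')$, where $\rho(\vartheta)=\cos^m(\vartheta/\sqrt m)$. Hence $\|U\|=\|U'\|=1$, $\langle U,U'\rangle=0$ and $\|U''\|\le\sqrt3$. For arguments in $[0,\sqrt m]$,

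$$\rho(\vartheta)\ge e^{-\vartheta^2},\qquad-\rho'(\vartheta)\ge\vartheta\rho(\vartheta),\qquad\rho(\vartheta+\vartheta')\le\rho(\vartheta)\rho(\vartheta').\tag{4.2}$$

Define a clock, an angle and a slope by

$$\sigma(t)=\int_{T/2}^{\max\{t,T/2\}}\omega,\qquad\psi(t)=\int_0^{\sigma(t)}\min\{1,\tau\}\,d\tau,\qquad\lambda(t)=\frac{e^{-\sigma(t)}\rho(\psi(t))}T.$$

Note that $\psi\le\sigma\le2\log T\le\sqrt m$. Let $V=\kappa=0$ for $t<4$, and for $t\ge4$ let

$$V(t)=\frac1{t^3}\int_4^t\tau^2(\tau-2)\lambda(\tau)\,d\tau,\qquad\kappa(t)=\frac t{t-2}V(t)\dot\psi(t).$$

Set

$$v=V\,U(\psi),\qquad\gamma=-\lambda\,U(\psi)-\kappa\,U'(\psi),$$

and obtain $x$ and $z$ by integrating the two differential equations in (4.1). For $t\ge4$ we have $(t^3v)'=-t^2(t-2)\gamma$, which is equivalent to $(tv/2)'=\dot z-\dot x$. Since $z(4)=x(4)=4U(0)/T$, all of (4.1) holds.

On $[T/2,2T]$ we have $c\le V\le\frac12$ and $|\dot V|\le C/T$. Also $1/T\le3\omega$ and $|\dot\omega|\le\omega^2$ on $[0,2T]$. It follows that

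$$\|\gamma\|\le C\omega,\qquad\|\dot\gamma\|\le C\omega\dot\sigma\ \text{ a.e.},\qquad\Big\|\int_s^t\gamma\Big\|\le C.\tag{4.3}$$

The last bound uses $\gamma=-\dot v-(3v-2\gamma)/t$ on $[T/2,2T]$. Since $\langle\gamma,v\rangle=-\lambda V$, part (i) follows.

For two times $s,t$, put $\delta=\min\{1,|\sigma(t)-\sigma(s)|\}$. While $\sigma$ changes by at most $1$, the function $\omega$ changes by a bounded factor. Therefore

$$\|\gamma(t)-\gamma(s)\|\le C\delta/B,\qquad\text{and}\qquad\|\gamma(t)-\gamma(s)\|\le C\omega(t)\delta\ \text{ if }\delta<1.\tag{4.4}$$

*Step 2: convexity along the path.* Define

$$D(t,s)=\int_s^t\langle\gamma(\tau)-\gamma(s),\dot\xi(\tau)\rangle\,d\tau.$$

We claim that

$$D(t,s)\ge c\delta^2\ \text{ for all }s,t,\qquad D(t,s)\ge c\delta\ \text{ if }t\le5.\tag{4.5}$$

First let $s,t\ge T/2$. Since $\dot\xi=v-\gamma-\dot\gamma$,

$$D(t,s)=\int_s^t\langle\gamma-\gamma(s),v\rangle-\int_s^t\langle\gamma-\gamma(s),\gamma\rangle-\tfrac12\|\gamma(t)-\gamma(s)\|^2.\tag{4.6}$$

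Put $\vartheta=\psi(\tau)-\psi(s)$ and $\Delta=|\sigma(\tau)-\sigma(s)|$. The first integrand at time $\tau$ equals

$$V(\tau)\big[\lambda(s)\rho(\vartheta)-\lambda(\tau)-\kappa(s)\rho'(\vartheta)\big].$$

By (4.2), $\lambda(\tau)\le e^{-\Delta}\rho(\vartheta)\lambda(s)$ for $\tau>s$, and $\lambda(\tau)\ge e^\Delta\lambda(s)$ for $\tau<s$. So the bracket, multiplied by the sign of $\tau-s$, is at least

$$\lambda(s)\rho(\vartheta)(1-e^{-\Delta})+\kappa(s)|\rho'(\vartheta)|\ge0.$$

For $\Delta\le1$, this expression is at least $c\,\omega(\tau)\Delta$. Indeed, if $\sigma(s)\le2$, then $\lambda(s)\ge c/T$ and $\omega(s)\le C/T$, and we use the first term. If $\sigma(s)>2$, then $|\vartheta|=\Delta$ and $\kappa(s)\ge c\,\omega(s)$, and we use the second. Since $\dot\sigma=\omega$, the first integral in (4.6) is at least $c\delta^2$.

The other two terms are $O(\delta^2/B)$. For the last one, this is (4.4). For the middle one, use (4.4) and $|\int_s^t\|\gamma\||\le C\delta$ when $\delta<1$. When $\delta=1$, use $\int_0^{2T}\|\gamma\|^2\le C/B$ and (4.3). Hence $D(t,s)\ge c\delta^2$ for large $B$.

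If $s<T/2$, then $D(t,s)=D(t,T/2)$, so it remains to treat $t<T/2\le s$. In that case

$$D(t,s)=D(T/2,s)+\langle\gamma(s)-\gamma(0),\,x(T/2)-x(t)\rangle.$$

The vector $x(T/2)-x(t)$ is a nonnegative multiple of $U(0)$, of length at least $cT$ if $t\le5$. Also $\langle\gamma(s)-\gamma(0),U(0)\rangle\ge(1-e^{-\sigma(s)})/T$. This proves (4.5).

*Step 3: the function.* Let $\varphi(t)=\int_0^t\langle\gamma,\dot\xi\rangle$ and

$$G(u)=\max_{0\le s\le2T}\{\varphi(s)+\langle\gamma(s),u-\xi(s)\rangle\}.$$

At $u=\xi(t)$, the $s$th affine function equals $\varphi(t)-D(t,s)$. Thus $\gamma(t)\in\partial G(\xi(t))$, that is, $\operatorname{prox}_G(x(t))=\xi(t)$.

Let $\|u-x(t)\|\le1$. Then $\operatorname{prox}_G(u)=\xi(t)+e$ with $\|e\|\le\|u-x(t)\|$. The gradient $\nabla M_G(u)$ is a subgradient of $G$ at this point, so it is a convex combination of vectors $\gamma(s)$ with $s$ active there. Every active $s$ satisfies

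$$D(t,s)\le\|\gamma(s)-\gamma(t)\|\,\|e\|.$$

For large $B$, (4.5) and the first bound in (4.4) force $\delta<1$, and force $\delta=0$ if $t\le5$. The second bound in (4.4) then gives $\delta\le C\omega(t)\|e\|$, and hence $\|\gamma(s)-\gamma(t)\|\le C\omega(t)^2\|e\|$. This proves (ii).

*Step 4: the distance.* Fix $t\in[j,j+1]$, and put $p=U'(\psi(t))$ and $\ell=s-t$. Then

$$\langle p,\xi(s)-x(t)\rangle=-\int_t^sV(\tau)\rho'(\psi(\tau)-\psi(t))\,d\tau-\int_t^s\langle p,\gamma\rangle-\langle p,\gamma(s)\rangle.\tag{4.7}$$

For $|\tau-t|\le B$ we have $\sigma(\tau)\ge1$, so $\dot\psi=\omega\in[\frac1{3B},\frac1B]$ there. By (4.2), the first term is at least $c\min\{|\ell|,B\}^2/B$. By (4.3), the other two are at most $C\min\{|\ell|+1,B\}/B$ in absolute value. Hence (4.7) is at least $1/B$ for $|\ell|\ge\ell_0$, where $\ell_0$ does not depend on $B$ and we take $B\ge\ell_0$.

For $|\tau-t|\le\ell_0$ we have

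$$\dot\psi(\tau)=B^{-1}+O(B^{-2}),\qquad V(\tau)=V(t)+O(B^{-1}),\qquad\gamma(\tau)=\gamma(t)+O(B^{-2}).$$

Also $-\rho'(\vartheta)=\vartheta+O(\vartheta^2)$ and $-\langle p,\gamma(t)\rangle=\kappa(t)=V(t)/B+O(B^{-2})$. So for $|\ell|\le\ell_0$, (4.7) equals

$$\frac{V(t)}B\Big(\frac{\ell^2}2+\ell+1\Big)+O(B^{-2})\ge\frac{V(t)}{2B}-O(B^{-2})\ge\frac cB.$$

Since $\|p\|=1$, fixing $B$ proves (iii). □

### 4.2 Following the Path by Coordinate Steps

Let $\varepsilon_T,\dots,\varepsilon_{2T-1}\ge0$ satisfy $\sum_j\varepsilon_j^2\le T^{-2}$. We enlarge $T_0$ when necessary. For each $j\in[T,2T)$, take the objects of Lemma 4.1 and give them the subscript $j$. Add a one-dimensional component $j=0$, with $G_0(u)=-u/T$, $\gamma_0\equiv-1/T$, $\omega_0\equiv1/T$ and the corresponding solution of (4.1). It also satisfies (i) and (ii).

Choose the weights

$$\beta_0=\frac1{30T},\qquad\beta_j=\frac{\varepsilon_j+T^{-1.5}}{30},\qquad\text{so that}\quad\|\beta\|\le\frac1{10T}.$$

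The direct sum of the components has dimension $d\le T^2$. In it, put $X=(\beta_jx_j)_j$, $Z=(\beta_jz_j)_j$ and $\Gamma=(\beta_j\gamma_j)_j$. Then $\|X-\Gamma\|\le\frac12$ and $\|Z-X\|\le1$. By (i), every component contributes a nonpositive term to $\langle\Gamma,Z-X\rangle$ for $t\ge4$. Component $0$ therefore gives

$$\langle\Gamma(t),Z(t)-X(t)\rangle\le-cT^{-4}\qquad(5\le t\le2T).\tag{4.8}$$

Let $\mathcal S$ be the set of points within distance $T^{-2}$ of the convex hull of the curve $X-\Gamma$, and define

$$\bar G(u)=\sum_j\beta_j^2G_j(u_j/\beta_j),\qquad\bar g=\bar G+2d_{\mathcal S},\qquad h=M_{\bar g}.$$

Since $\bar G$ is $1$-Lipschitz, $\bar g-\min\bar g\ge d_{\mathcal S}$. In particular, the minimizers of $\bar g$ lie in the unit ball.

Suppose that $\|u-X(t)\|\le T^{-2}$. Then $\operatorname{prox}_{\bar G}(u)\in\mathcal S$, so this point is also $\operatorname{prox}_{\bar g}(u)$. By (ii), in each component,

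$$\|(\nabla h(u)-\Gamma(t))_j\|\le C\omega_j(t)^2\|(u-X(t))_j\|,\qquad\text{and}\quad\nabla h(u)=\Gamma(0)\ \text{ if }t\le5.\tag{4.9}$$

For the same $u$, part (iii) gives

$$\bar g(u)-\min\bar g\ge c\beta_j-2T^{-2}\ge c\,\varepsilon_j\qquad\text{if }t\in[j,j+1],\ T\le j<2T.\tag{4.10}$$

We now spread each of the $d$ coordinates over many variables. Let $q=\lfloor(n-1)/d\rfloor$ and $I_l=\{l,l+d,\dots,l+(q-1)d\}$. For $x\in\mathbb R^n$, define $\bar x\in\mathbb R^d$ by $\bar x_l=q^{-1/2}\sum_{i\in I_l}x_i$. Set

$$g(x)=\bar g(\bar x),\qquad x^0=0.$$

The map $x\mapsto\bar x$ has orthonormal rows, so $H(x)=h(\bar x)$. The coordinate Lipschitz constants are at most $1/q$, and the pair $(g,x^0)$ is admissible when $q\ge2$.

**Lemma 4.2** *There is an absolute constant $C_0$ such that the following holds for $n\ge T^{C_0}$. If*

$$\big|\#\{k'<k:i_{k'}\in I_l\}-kq/n\big|\le n^{3/4}\qquad\text{for all }l\le d,\ k\le2Tn,\tag{4.11}$$

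*then $\|\bar x^k-X(k/n)\|\le T^{-5}$ for all $k\le2Tn$.*

*Proof* We write $O_T(\cdot)$ for a bound that holds up to a factor $T^C$.

We have $\|\nabla h\|\le3$, and a coordinate step with $i_k\in I_l$ changes $\bar x$ by $-\nabla_lh\,e_l/q$. Hence the increments of $\bar z^k$ are $O_T(1/n)$, and $\|\bar z^k-\bar x^k\|=O_T(k/n)$. It follows that $\bar y^k$ and the images of both candidates lie within $O_T(1/n)$ of $\bar x^k$. The images of the candidates differ by $\theta_k(\bar z^k-\bar x^k)+O_T(n^{-2})$, so

$$H(\tilde x^{k+1})-H(w^{k+1})=\theta_k\langle\nabla h(\bar x^k),\bar z^k-\bar x^k\rangle+O_T(n^{-2}).\tag{4.12}$$

The sequences $\nabla h(\bar x^k)$ and $1/(n\theta_k)$ have total variation $O_T(1)$. Summation by parts and (4.11) give

$$\begin{aligned}\bar x^k&=\sum_{l<k}\Big[\alpha_l\theta_l(\bar z^l-\bar x^l)-\frac1n\nabla h(\bar x^l)\Big]+O_T(n^{-1/4}),\\ \bar z^k&=-\sum_{l<k}a_l\nabla h(\bar x^l)+O_T(n^{-1/4}).\end{aligned}\tag{4.13}$$

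By (2.1) and (4.1), the values $X(k/n)$ and $Z(k/n)$ satisfy the same relations, with $\Gamma(l/n)$ in place of $\nabla h(\bar x^l)$ and $\mathbf 1_{\{l\ge4n\}}$ in place of $\alpha_l$.

Let $\delta x^k=\bar x^k-X(k/n)$ and $\delta z^k=\bar z^k-Z(k/n)$. Let $k^*$ be the first $k$ with $\|\delta x^k\|+\|\delta z^k\|>T^{-5}$, or $2Tn$ if there is none. It suffices to show that both errors are $O_T(n^{-1/4})$ for $k\le k^*$.

*The first five epochs.* For $l<\min\{k^*,5n\}$, (4.9) shows that $h$ is affine with gradient $\Gamma(0)$ on a ball containing the images of $x^l$, $y^l$ and both candidates. This gives the bound on $\delta z^k$.

Let $\zeta_l$ be the scalar component of $\bar z^l-\bar x^l$ along $-\Gamma(0)$. The acceptance rule gives $\alpha_l\zeta_l=\max\{\zeta_l,0\}$. The curve $Z-X$ is parallel to $\Gamma(0)$ and obeys the same rule, since its component changes from negative to positive at $t=4$.

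Consequently, the parts of $\delta z^k-\delta x^k$ parallel and orthogonal to $\Gamma(0)$ each satisfy a relation

$$E_k=-\sum_{l<k}c_lE_l+R_k,\qquad c_l\in[0,1],\quad R_k=O_T(n^{-1/4}).$$

Here $E_{k+1}-R_{k+1}$ is a convex combination of $E_k-R_k$ and $-R_k$. Thus $\|E_k\|\le2\max_l\|R_l\|$, which gives the bound on $\delta x^k$.

*The remaining epochs.* For $5n\le l<k^*$, the inner product in (4.12) differs from that in (4.8) by at most $4T^{-5}$. Since $\theta_l\ge1/(2Tn)$, all these steps are accepted when $C_0$ is large.

Put $\delta\Gamma^l=\nabla h(\bar x^l)-\Gamma(l/n)$. By (4.13), the errors $\delta x^k$ and $\delta z^k$ are within $O_T(n^{-1/4})$ of

$$P^k=\sum_{5n\le l<k}\Big[\theta_l(\delta z^l-\delta x^l)-\frac1n\delta\Gamma^l\Big]\qquad\text{and}\qquad Q^k=-\sum_{5n\le l<k}a_l\,\delta\Gamma^l,$$

respectively. Fix a component $j$, write $t=l/n$, and let $Y_l=T\omega_j(t)\|P_j^l\|+\|Q_j^l\|$. We have

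$$\theta_l\le\frac2{nt},\qquad a_l\le\frac{2T}n,\qquad|\dot\omega_j|\le\omega_j^2,\qquad\frac{T\omega_j(t)}t\le2\Big(\omega_j(t)+\frac1t\Big).$$

Together with (4.9), these bounds give

$$Y_{l+1}\le\Big(1+\frac Cn\Big(\omega_j(t)+\frac1t\Big)\Big)Y_l+O_T(n^{-5/4}).$$

Since $\int_5^{2T}(\omega_j+1/t)\,dt\le C\log T$, the product of the growth factors is at most $T^C$. Hence $Y_k=O_T(n^{-1/4})$. As $T\omega_j\ge\frac13$, the proof is complete. □

### 4.3 The Attainable Error Curves

We can now answer the question posed in the introduction.

**Theorem 4.1** *There are absolute constants $c,C_0,T_0>0$ such that the following holds for all integers $T\ge T_0$ and $n\ge T^{C_0}$, and all $\varepsilon_T,\dots,\varepsilon_{2T-1}\ge0$.*

(a) *If a normalized instance satisfies $\mathbb E\,\mathcal E(x^k)\ge\varepsilon_j$ throughout epoch $j$ for every $j\in[T,2T)$, then $\sum_j\varepsilon_j^2\le16/T^2$.*

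(b) *If $\sum_j\varepsilon_j^2\le1/T^2$, then there is a normalized instance on $\mathbb R^n$ such that, with probability at least $0.98$,*

$$\mathcal E(x^k)\ge c\,\varepsilon_j\qquad\text{for all }j\in[T,2T)\text{ and all }k\text{ in epoch }j.$$

*Proof* Part (a) is Theorem 3.1 with $p=Tn$, combined with Jensen's inequality.

For (b), Hoeffding's inequality [7] shows that (4.11) fails with probability at most $4T^3ne^{-\sqrt n/T}\le0.01$. When (4.11) holds, Lemma 4.2 and (4.10) give the claim for the admissible pair of Sect. 4.2. Now apply Lemma 3.2. □

**Corollary 4.1** *For $T_0n\le k\le n^{1+1/C_0}$, the supremum of $\mathbb E\,\mathcal E(x^k)$ over normalized instances on $\mathbb R^n$ lies between $cn/k$ and $4n/k$.*

*Proof* For the lower bound, take $T=\lfloor k/n\rfloor$, $\varepsilon_T=1/T$, and all other $\varepsilon_j$ equal to zero. The upper bound is Theorem 3.1. □

**Remark 4.1** (Other index rules) Condition (4.11) always holds for the cyclic rule of [1, Sect. 5.1]. It holds with high probability for the cyclic shuffle, by Hoeffding's inequality for sampling without replacement. Thus the conclusion of (b) holds for both rules on the admissible pair, where $\|x^0-x^*\|\le1$ replaces the bound on the level set.

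## 5 The Best Iterate in Fixed Dimension

Theorem 4.1 does not exclude a better rate when $n$ is fixed and the number of iterations grows. In that regime we can no longer predict which steps are accepted. We use instead the angular momentum of a planar orbit, which can be bounded from below whatever the safeguard decides.

Let $K\ge n$, $T=K/n$ and $\varepsilon=c_0T^{-1.5}$, where $c_0$ is a small absolute constant. Let $\chi(r)=r^2/2$ for $0\le r\le\varepsilon$, and $\chi(r)=\varepsilon r-\varepsilon^2/2$ for $r>\varepsilon$. On $\mathbb R^2$, define

$$h(u)=\chi(\|u\|)+\eta\,\chi\big([\langle v_0,u\rangle-0.78]_+\big),\qquad v_0=(0.8,0.6),\quad\eta=10^{-6}.$$

The first term is a smoothed cone. The second gives the iterates an initial sideways push.

The function $h$ is convex, $(1+\eta)\varepsilon$-Lipschitz and $1$-smooth. For the last property, note that the curvature is at most $\varepsilon/0.78+\eta$ wherever the second term is nonzero. Hence $h=M_{h_0}$ for the convex function $h_0=(h^*-\frac12\|\cdot\|^2)^*$, which has the same Lipschitz constant and minimizer [9].

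Split the first $128q$ coordinates into $q=\lfloor(n-1)/128\rfloor$ blocks of size $128$. If $i$ has position $l$ in its block, let

$$\pi_i=(64q)^{-1/2}\Big(\cos\frac{2\pi l}{128},\ \sin\frac{2\pi l}{128}\Big).$$

Let $\pi_i=0$ for the remaining coordinates. For large $n$ we have $\|\pi_i\|^2\le4/n$. In this section,

$$\bar x=\sum_ix_i\pi_i\in\mathbb R^2,\qquad\nu_b(x)=128^{-1/2}\sum_{i\in\text{block }b}x_i\quad(b=1,\dots,q).$$

The map $x\mapsto(\bar x,\nu(x))$ has orthonormal rows. Set

$$g(x)=h_0(\bar x)+\|\nu(x)\|,\qquad x_i^0=\langle\pi_i,(1,0)\rangle.$$

Then $H(x)=h(\bar x)+M_{\|\cdot\|}(\nu(x))$. The pair is admissible, with $x^*=0$, $F_{\rm opt}=0$, $\bar x^0=(1,0)$ and $H(x^0)\le2\varepsilon$.

### 5.1 The Orbit Avoids the Minimizer

**Lemma 5.1** *If $c_0$ is small enough and $n$ exceeds an absolute constant, then with probability at least $1/8$,*

$$\|\bar x^k\|,\|\bar y^k\|\ge\varepsilon\ \text{ for all }k\le K,\qquad\|\bar x^k\|\ge0.1\ \text{ for all }k\le n.$$

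*Proof* Put $S_k=\varepsilon A_k$ and $\varrho_k=(|r_k|+|s_k|)/\sqrt n$. For $k\le K$, (2.1) gives $S_{k+1}-S_k\le2c_0$ and $\varepsilon S_k\le c_0^2$. The planar iterates satisfy

$$\bar z^{k+1}=\bar z^k-a_k\nabla h(\bar y^k)+\zeta_k,\qquad\big\|\bar x^{k+1}-\bar x^k-\alpha_k\theta_k(\bar z^k-\bar x^k)\big\|\le2\varrho_k.\tag{5.1}$$

Here $\zeta_k$ is a martingale difference with $\mathbb E\|\zeta_k\|^2\le4A_{k+1}\mathbb E\|\nabla H(y^k)\|^2/n^2$. By Lemma 3.1(i), $\sum_k\mathbb E\|\zeta_k\|^2\le8/n$.

*Step 1: a good event.* By the maximal inequality for nonnegative supermartingales, $\sup_k\Phi_k\le0.6$ with probability at least $1/6$. On this event, for $k\le K$,

$$\|\bar z^k\|\le1.1,\qquad\|\bar x^k\|,\|\bar y^k\|\le3,\qquad S_{k+1}\|\bar y^k\|\le0.61.\tag{5.2}$$

The second bound uses $H(x^k)\le2\varepsilon$. The third follows from $S_k\|\bar x^k\|\le0.6+\varepsilon S_k/2$ and $S_{k+1}\bar y^k=S_k\bar x^k+(S_{k+1}-S_k)\bar z^k$.

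Write $u\times u'=u_1u_2'-u_2u_1'$, and fix a small absolute constant $\delta>0$. We require in addition that the partial sums of

$$\zeta_k,\qquad\zeta_k\times\bar y^k,\qquad S_{k+1}\,\zeta_k\times\bar y^k,\qquad(1+S_{k+1})\varrho_k\qquad(k<K)\tag{5.3}$$

all have norm at most $\delta$.

Stop the first three sums when (5.2) first fails. Doob's inequality then bounds their failure probability by $C/(n\delta^2)$. For the fourth sum, $\mathbb E\varrho_k\le\mathbb EN_k/n$. Lemma 3.1(ii) gives, for every integer $p\ge1$,

$$\sum_k\mathbb E\varrho_k\le C\big(p^{-1/2}+p\sqrt\varepsilon+\sqrt{p/n}\big).$$

Applying the same lemma on dyadic ranges of epochs gives

$$\sum_{k<K}S_{k+1}\mathbb E\varrho_k\le C\varepsilon\sum_{1\le2^l\le T}2^{1.5l}\le Cc_0.$$

Choose $p$ large, then $c_0$ small and $n$ large. By Markov's inequality, (5.2) and the bounds on (5.3) hold together with probability at least $1/8$. The rest of the proof takes place on this event.

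*Step 2: the launch.* Let $k_0$ be the first $k\le K$ with $S_k\ge0.8$, or $K$ if there is none. Note that $k_0\ge n$. For $k\le k_0$, (5.1) gives

$$\|\bar z^k-(1,0)\|\le(1+\eta)S_k+\delta\le0.85.$$

The points $\bar x^k$ and $\bar y^k$ lie within $2\delta$ of $\operatorname{conv}\{\bar z^0,\dots,\bar z^k\}$, so their first coordinates are at least $0.1$. This proves the lemma for $k\le k_0$, and we may assume that $k_0<K$.

For $k\le k_0$ we have $|\nabla_2h(\bar y^k)|\le\varepsilon(10|\bar y_2^k|+\eta)$. Gronwall's inequality in the time variable $S_k$ gives $|\bar z_2^k|\le(\eta+21\delta)e^{8.5}\le0.01$. Hence $|\bar y_2^k|\le0.02$ and $\bar y^k\times v_0\ge0.04$.

Consider the torque

$$\tau_k=a_k\,\bar y^k\times\nabla h(\bar y^k)=\eta a_k\min\big\{\varepsilon,[\langle v_0,\bar y^k\rangle-0.78]_+\big\}\,(\bar y^k\times v_0).$$

It is nonnegative for $k<k_0$. If $S_k\le0.01$, then $\|\bar y^k-(1,0)\|\le0.015$, so $\tau_k\ge0.04\,\eta\,(S_{k+1}-S_k)$. If $k\ge k_0$, then (5.2) gives $\|\bar y^k\|<0.78$, so $\tau_k=0$.

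*Step 3: angular momentum.* Let $J_k=\bar z^k\times\bar x^k$. Using (5.1), (5.2) and $\theta_k\|\bar z^{k+1}-\bar z^k\|\le2\varrho_k$, we obtain, for either value of $\alpha_k$,

$$J_{k+1}=(1-\alpha_k\theta_k)J_k+\tau_k+\zeta_k\times\bar y^k+O(\varrho_k).\tag{5.4}$$

Unroll (5.4) from $J_0=0$ up to time $k_0$. The weight of step $k$ is $\prod_{k<l<k_0}(1-\alpha_l\theta_l)$. It is nondecreasing in $k$ and lies in $[S_{k+1}/S_{k_0},1]$. By summation by parts, the last two terms contribute $O(\delta)$. Therefore

$$S_{k_0}J_{k_0}\ge0.04\,\eta\sum_{k:\,S_k\le0.01}S_{k+1}(S_{k+1}-S_k)-C\delta\ge2\cdot10^{-12}-C\delta.$$

For $k\ge k_0$, as long as $J_k\ge0$, (5.4) and the identity $S_k=(1-\theta_k)S_{k+1}$ give

$$S_{k+1}J_{k+1}\ge S_kJ_k+S_{k+1}\,\zeta_k\times\bar y^k-CS_{k+1}\varrho_k.$$

For small $\delta$, induction yields $S_kJ_k\ge10^{-12}$ for $k_0\le k\le K$. Since $\bar z^k\times\bar y^k=(1-\theta_k)J_k$, both $\|\bar x^k\|$ and $\|\bar y^k\|$ are at least

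$$\frac{J_k}3\ge\frac{10^{-12}}{3S_k}\ge\frac{10^{-12}\,\varepsilon}{3c_0^2}\ge\varepsilon.\qquad\square$$

### 5.2 From the Gradient to the Objective

Along the orbit, coordinate steps push the iterate off the subspace $\nu=0$, on which $g$ has a kink. The safeguard could in principle cancel these displacements. However, it chooses only one bit per step, while the position of the index in its block carries seven.

**Theorem 5.1** *There are absolute constants $c>0$ and $n_0$ such that, for all $K\ge n\ge n_0$, some normalized instance on $\mathbb R^n$ satisfies*

$$\min_{0\le k\le K}\mathbb E\,\mathcal E(x^k)\ge c\Big(\frac nK\Big)^{1.5}.$$

*Proof* By Lemma 3.2, it suffices to show that for each $k\le K$, the admissible run satisfies $g(x^k)\ge c\varepsilon$ with probability at least $0.11$. For $k<n$ this follows from Lemma 5.1, since $g(x^k)\ge H(x^k)\ge\chi(0.1)$ on the event of that lemma.

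Let $k\ge n$ and $m=\lfloor n/10^5\rfloor$, and consider the steps $l=k-m,\dots,k-1$. Call such a step *final* if its index lies in a block that is not visited again in this window. A given step fails to be final with probability at most $128(m+1)/n$. By Markov's inequality, at least $3m/4$ steps are final with probability at least $0.99$.

Condition on the history before the window and on the blocks visited in it. The positions within the blocks remain independent and uniform.

Fix a pattern $(\alpha_l)\in\{0,1\}^m$, and run the window with these decisions forced. Let $u^l=y^l$ if $\alpha_l=1$, and $u^l=x^l$ otherwise. The recursions give

$$x^k=\hat x-\sum_l\big[c_l\nabla_{i_l}H(u^l)+c_l'\nabla_{i_l}H(y^l)\big]e_{i_l},$$

$$c_l=\prod_{l<l'<k}(1-\alpha_{l'}\theta_{l'}),\qquad c_l'=\frac{1-c_l}{n\theta_l},$$

where $\hat x$ is a fixed convex combination of $x^{k-m}$ and $z^{k-m}$. Since $1-c_l\le m\theta_l$, we have $c_l\ge0.99$ and $0\le c_l'\le0.01$.

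The difference $\nabla_iH(x)-\langle\pi_i,\nabla h(\bar x)\rangle$ depends on $i$ only through its block. So, for a final step $l$ in block $b$,

$$\nu_b(x^k)=Y_l-128^{-1/2}\langle\pi_{i_l},W_l\rangle,\qquad W_l=c_l\nabla h(\bar u^l)+c_l'\nabla h(\bar y^l),$$

where $Y_l$ and $W_l$ are determined by the positions drawn before step $l$.

Call a final step *quiet* if $\|W_l\|\ge\varepsilon/2$ and $|\nu_b(x^k)|<c_1\varepsilon/\sqrt n$. No three vertices of a regular $128$-gon are collinear, so a sufficiently thin strip contains at most two of them. For a small absolute constant $c_1$, a final step is therefore quiet with conditional probability at most $1/64$, given the earlier positions. Whether it is quiet is known once its own position is drawn.

It follows that the probability of at least $m/2$ quiet steps is at most $2^m64^{-m/2}=4^{-m}$. A union bound over the $2^m$ patterns gives $2^{-m}$. The actual run is one of the forced runs, so this bound applies to it.

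On the event of Lemma 5.1, the planar gradients of the actual run have norms in $[(1-\eta)\varepsilon,(1+\eta)\varepsilon]$, so $\|W_l\|\ge\varepsilon/2$ for all $l$. Thus, with probability at least $\frac18-0.01-2^{-m}\ge0.11$, at least $m/4$ blocks satisfy $|\nu_b(x^k)|\ge c_1\varepsilon/\sqrt n$. In that case $g(x^k)\ge\|\nu(x^k)\|\ge c\varepsilon$. □

**Remark 5.1** (A nonzero quadratic) Neither construction uses the last coordinate. Taking $x_n^*=0$ in Lemma 3.2, the normalized function $g$ is even in $x_n$, and $x_n^0=0$. Adding $f(x)=x_n^2/4$ changes the envelope to $H(x_1,\dots,x_{n-1},x_n/2)+x_n^2/8$. The run and its errors are unchanged, and the diameter of the level set at most doubles. So the lower bounds also hold with $M\ne0$ and $\mu=1/(2\lambda_{\max}(M))$.

## 6 Conclusions

In high dimension, a bound on the sum of squares is the only limit on the errors that can be forced on MACGD-FB between epochs $T$ and $2T$. Concentrating this budget in one epoch gives the last-iterate rate $n/k$, despite the monotone decrease of the envelope. Spreading it evenly gives the rate $(n/k)^{1.5}$, which is exact for the best iterate even in fixed dimension.

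Our examples depend on the horizon and concern the method without backtracking. The last-iterate bound requires the dimension to grow polynomially with the number of epochs. The last-iterate exponent for fixed $n$ and $k\to\infty$ remains open.

## Appendix A: Proofs of Lemmas 3.1 and 3.2

*Proof of Lemma 3.1* (i) This is the standard argument (compare [1, Appendix A]), keeping one additional term. Since the coordinate constants are at most $\frac12$,

$$\mathbb E_{i_k}H(x^{k+1})\le H(y^k)-\frac3{4n}\|\nabla H(y^k)\|^2.$$

The update of $z^k$ gives

$$\mathbb E_{i_k}\tfrac12\|z^{k+1}-x^*\|^2=\tfrac12\|z^k-x^*\|^2-a_k\langle\nabla H(y^k),z^k-x^*\rangle+\frac{A_{k+1}}{2n}\|\nabla H(y^k)\|^2.$$

Convexity and $A_{k+1}y^k=A_kx^k+a_kz^k$ give

$$A_{k+1}H(y^k)\le A_kH(x^k)+a_kF_{\rm opt}+a_k\langle\nabla H(y^k),z^k-x^*\rangle.$$

Together these yield $\mathbb E_{i_k}\Phi_{k+1}\le\Phi_k-A_{k+1}\|\nabla H(y^k)\|^2/(4n)$, which proves (i).

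(ii) The descent inequality in (3.1) holds for admissible pairs as well. Combining it with (i) and $A_{pn}\ge p^2/4$, we get

$$\frac1n\sum_{k\ge pn}\mathbb EN_k^2\le\frac C{p^2}.$$

The Cauchy–Schwarz inequality on the ranges $2^lpn\le k<2^{l+1}pn$ then gives the bound $C/\sqrt p$.

For the early iterations, we use $\|\nabla H\|^2\le2(H-F_{\rm opt})$, the monotonicity of $H(x^k)$, and

$$H(y^k)\le H(x^0)+\tfrac12\theta_k\|z^k-x^*\|^2.$$

These give $\mathbb EN_k^2\le8(H(x^0)-F_{\rm opt})+2\theta_k$. The remaining bounds follow from (2.1) and $H(x^0)-F_{\rm opt}\le\frac12$. □

*Proof of Lemma 3.2* Translate so that $x^*=0$, and let $\Sigma=\sum_k(|r_k|+|s_k|)e_{i_k}$. The predictable part of this sum has norm at most $\frac1n\sum_kN_k$. Its martingale part has second moment at most $\frac1n\sum_k\mathbb EN_k^2$. Hence $\mathbb E\|\Sigma\|\le C$ by Lemma 3.1(ii).

By induction, each of $x^k,y^k,\tilde x^{k+1},w^{k+1}$ is a convex combination of $z^0,\dots,z^k$ plus a vector whose entries are bounded in absolute value by those of $\Sigma$. Apply Markov's inequality to $\|\Sigma\|$ and the maximal inequality to $\Phi_k$. With probability at least $0.99$, all these points lie in a ball $\mathcal B$ centered at $0$, whose radius $R_0\ge1$ is an absolute constant.

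Let $\hat g=g+d_{\mathcal B}$. The map $\operatorname{prox}_g$ is nonexpansive and fixes $0$, so it maps $\mathcal B$ into itself. Hence $g$ and $\hat g$ have the same values, proximal mappings and envelopes on $\mathcal B$, and the two runs coincide on the event above.

The subdifferential $\partial\hat g(R_0e_i)$ contains a segment parallel to $e_i$. Thus $\operatorname{prox}_{\hat g}$ is constant on a segment parallel to $e_i$, and the smallest $i$th coordinate Lipschitz constant of $\nabla M_{\hat g}$ is $1$.

Finally, $\hat g\ge F_{\rm opt}+d_{\mathcal B}$. So $M_{\hat g}(x)>F_{\rm opt}+\frac12\ge M_{\hat g}(x^0)$ whenever $d_{\mathcal B}(x)>1$, and the initial level set has diameter at most $R=2R_0+2\ge4$. Since $\hat g$ is $4$-Lipschitz, the function $R^{-2}\hat g(R\,\cdot)$ with starting point $x^0/R$ is a normalized instance. This scaling divides the iterates by $R$ and the errors by $R^2$, and preserves the coordinate Lipschitz constants. □
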